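\documentclass[11pt]{article}\textwidth 6.5in\textheight 9in
\usepackage{amssymb,amsmath,braket}\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}\newtheorem{prp}{Proposition}
\newcommand\prf{\paragraph{Proof.}}\newcommand\qed{\hfill\ensuremath{\square}}
\newcommand\lea{<^+}\newcommand\gea{>^+}
\newcommand\lem{\stackrel{\ast}{<}}\newcommand\gem{\stackrel{\ast}{>}}
\newcommand\eqm{\stackrel{\ast}{=}}
\newcommand\K{\mathbf{K}}\newcommand\m{\mathbf{m}}\newcommand\ii{\mathbf{i}}
\newcommand\St{\mathbf{S}}\newcommand\E{\mathbb{E}}\newcommand\Tr{\mathrm{Tr}\,}
\newcommand\pr[1]{\ket{#1}\!\bra{#1}}

\begin{document}
\title{\vspace*{-3pc}On the Algorithmic Content of Joint Quantum Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state that looks like noise can produce a signal when its copies are measured jointly. Fix $t\geq2$. For large $n$ and any $b\leq 2^n$, we construct an $n$ qubit pure state on which every single copy measurement of Kolmogorov complexity at most $b$ yields at most $\log b+O(\log n)$ bits of algorithmic self-information. Yet one simple measurement of $t$ copies outputs, with probability at least $0.99$, a fixed string of complexity at least $(t-1)n+\log b-O(1)$. When $b$ exceeds the complexity of the joint measurement by a suitable multiple of $n$, no state has a larger gain, up to $O(\log n)$.
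\end{abstract}

\section{Introduction}

In \cite{Eps21}, Epstein measured the signal in a probability $p$ by its self-information
$$\ii(p:p)=\log\sum_{x,y}2^{\ii(x:y)}p(x)p(y),$$
where $\ii(x:y)$ is the algorithmic information between strings. He proved that a fixed POVM produces negligible self-information on most pure states. He also proved a conservation inequality: randomized processing of the outcome cannot create a signal.

This paper asks whether conservation can be extended from the outcome to the state. Suppose that one copy of $\ket\psi$ gives only noise, even to an apparatus designed with full knowledge of $\ket\psi$. Must two copies give only noise? The answer is yes if they are measured separately by fixed POVMs (Proposition \ref{prp:sep}). For joint measurements the answer is no, and we determine by how much.\\

\noindent\textbf{Definition.} \textit{For a POVM $E$ on $s$ copies of an $n$ qubit state $\ket\psi$, let $\ii_E(\psi)$ be the self-information of the outcome probability, relativized to $E$. The signal of $s$ copies at budget $b$ is
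$$\St^b_s(\psi)=\max\big(\{0\}\cup\{\ii_E(\psi):E\textrm{ is an elementary POVM on $s$ copies},\ \K(E/n)\leq b\}\big).$$}

The maximum is taken after the state is chosen. As in \cite{Eps21}, the relativization means that an apparatus gets no credit for printing its own description. Our main result combines Theorems \ref{thr:example} and \ref{thr:upper}.\\

\noindent\textbf{Theorem.} \textit{Fix $1\leq s<t$ and let $n$ be large. There is a projective measurement $F$ on $t$ copies, computable from $n$, such that for each $1\leq b\leq2^{sn}$ some state has
$$\St^b_s(\psi)\leq\log b+O(\log n),\qquad \ii_F(\psi)\geq(t-s)n+\log b-O(1).$$
Conversely, let $t\geq2s$. There is a constant $c$ such that for all states, all elementary POVMs $F$ on $t$ copies and all $b\geq\K(F/n)+cn$,
$$\ii_F(\psi)\leq(t-s)n+\St^b_s(\psi)+O(\log n).$$}

So for $t\geq 2s$ and budgets from a multiple of $n$ up to $2^{sn}$, the largest gain from a simple joint measurement is $n$ bits per extra copy, up to $O(\log n)$ in total. Neither bound depends on the number of outcomes. The signal in the example does not come from rare events: $F$ returns the same complex string with probability at least $0.99$.

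Three further results complete the picture, stated here for one copy against two. Some states have $\St_1^b(\psi)=O(1)$ and $\ii_F(\psi)\geq n-\log b-O(\log n)$ (Corollary \ref{cor:silent}). So conservation fails at every budget $2^{(1-\epsilon)n}$. It is restored, up to $O(\log n)$, at a budget of order $n4^n$ (Theorem \ref{thr:large}). Finally, our optimal states are selected with the help of the halting problem, but states drawn by a simple random procedure already gain $n/2-6\log b-O(1)$ bits for $b\leq 2^{n/12}$ (Theorem \ref{thr:random}).

We do not determine the optimal gain for $s<t<2s$, nor the exact budget at which conservation is restored.

\section{Related Work}
Background on Kolmogorov complexity is in \cite{LV08}, and conservation inequalities originate with Levin \cite{Lev84}. In \cite{Eps23}, the conservation inequality of \cite{Eps21} was extended to probabilities on general spaces. In \cite{Eps24}, the noise theorem is discussed for mixed states and decoherence, and it is noted that a state which has already collapsed can give a signal. The noise theorems in these papers are averages over states, with the apparatus fixed first.

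The advantage of joint measurements on identical copies was studied in \cite{PW91}. In \cite{Mon17}, joint measurements on pairs of copies are used to learn stabilizer states. In \cite{DHL04,HLSW04}, a short classical key unlocks information that no measurement could reach without it. These results concern an observer who does not know which member of an ensemble was prepared. In our setting the state is an individual object, and the budget may be far larger than its complete description.

The source of this robustness is an idea from algorithmic statistics. In \cite{Mil14}, Milovanov showed that an \emph{antistochastic} string can be recovered from any small enough set containing it, using advice logarithmic in the string's length and the set's complexity. Lemma \ref{lmm:index} is a version of this property for POVMs. Its proof uses the changing candidate method of \cite{VV04} and a potential function as in \cite{ES73}. Lemma \ref{lmm:frame} is a restricted isometry estimate, proved by a standard decoupling argument (see \cite{ALPT11}). Lemma \ref{lmm:reduce} bounds a Shtarkov sum \cite{Sht87}, and its sampling step follows \cite{New91}.

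\section{Conventions}
Logarithms are base 2 and $a^+=\max(a,0)$. The integers $s<t$ are fixed, $n$ is large, $N=2^n$ and $D=N^s$. Hidden constants depend only on $s$, $t$ and the universal machine. We write $f\lea g$ for $f\leq g+O(1)$ and $f\lem g$ for $f\leq O(1)g$. The relations $\gea$, $\gem$ and $\eqm$ are analogous.

Prefix complexity is $\K(x/y)$, universal probability is $\m(x/y)\eqm2^{-\K(x/y)}$, and $\ii(x:y)=\K(x)+\K(y)-\K(x,y)$. We use the universality of $\m$ as follows. Suppose $\nu\geq0$ is lower computable from $y$, $n$ and a parameter taking $O(n^j)$ possible values. If $\sum_x\nu(x)\leq B$ for a bound $B$ computable from the same data, then $\nu(x)\lem n^jB\,\m(x/y,n)$.

A state is a unit vector $\psi\in\mathbb{C}^N$, and $\psi^s$ is its $s$th tensor power. The first basis vector is $\ket0$. A POVM $E$ on $s$ copies is a finite family of positive semi-definite $D\times D$ matrices $E_x$, labeled by strings, with sum $I$. Its outcome probability is $E\psi^s(x)=\bra{\psi^s}E_x\ket{\psi^s}$. Vectors and POVMs are elementary if their entries have rational real and imaginary parts. Elementary states and POVMs are dense, and the encoding of a POVM includes $n$ and $s$. For every elementary $E$ on $s$ copies,
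\begin{equation}\label{eq:flat}
E\psi^s(x)\leq\Tr E_x\lem D\,\m(x/E).
\end{equation}

Several times we prove that an elementary object exists whose required property is a first order statement about real numbers. Such statements are decidable by Tarski's theorem, so the object can be \emph{found by search}.

\section{Information}
Self-information is determined by the diagonal terms of its defining sum.

\begin{lmm}\label{lmm:renyi}
For every probability $p$, $2^{\ii(p:p)}\eqm\sum_xp(x)^2/\m(x)$. The same holds relative to any string.
\end{lmm}
\prf
With $r=p/\m$, we have $2^{\ii(p:p)}\eqm\sum_{x,y}\m(x,y)r(x)r(y)$. The terms with $x=y$ give the lower bound. For the upper bound, use $2r(x)r(y)\leq r(x)^2+r(y)^2$ and the fact that both marginals of $\m(\cdot,\cdot)$ are $\lem\m$.\qed\\

In particular, (\ref{eq:flat}) gives $\St_s^b(\psi)\lea sn$ for all $b$.

\begin{prp}\label{prp:sep}
For elementary single copy POVMs $E$ and $G$, $\ii_{E\otimes G}(\psi)\lea\ii_E(\psi)+\ii_G(\psi)$.
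\end{prp}
\prf
Both factors are computable from $E\otimes G$, so $\m(x,y/E\otimes G)\gem\m(x/E)\m(y/G)$. Apply Lemma \ref{lmm:renyi}.\qed\\

Both upper bounds will place $\psi$ in an enumerable set of states with low signal.

\begin{lmm}\label{lmm:quiet}
Let $\mathcal E$ be a finite list of elementary POVMs on $s$ copies, each with $\K(E/n)\leq b$. For every $\psi$ there is an integer $0\leq k\lea\St^b_s(\psi)$ such that $\psi$ belongs to
$$\mathcal N=\{\phi: E\phi^s(r)^2<2^k\m(r/E)\textrm{ for all $E\in\mathcal E$ and all outcomes $r$}\}.$$
This set is open, and its elementary members are enumerable from $\mathcal E$ and $k$. For $E\in\mathcal E$ and any $\phi_1,\dots,\phi_J\in\mathcal N$, we have $\sum_r\max_jE\phi_j^s(r)^2\leq2^k$.
\end{lmm}
\prf
Membership follows from Lemma \ref{lmm:renyi}. The set is defined by finitely many strict inequalities, and $\m$ is lower computable. The last claim follows from $\sum_r\m(r/E)\leq1$.\qed

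\section{Measurements}
We first build a family of states which $t$ copies identify and $s$ copies do not.

\begin{lmm}\label{lmm:frame}
From $n$ one can compute an integer $\lambda=O(n^s)$, elementary states $u_1,\dots,u_M$ orthogonal to $\ket0$ with $M\eqm N^t$, and an elementary projective measurement $F$ on $t$ copies, such that:
\begin{enumerate}
\item[(a)] For $1\leq z\leq M$, the range of $F_z$ lies in $(\ket0^\perp)^{\otimes t}$, and $Fu_z^t(z)>0.99$.
\item[(b)] For every unit $v\in\mathbb C^D$, $\sum_z\big(|\braket{v|u_z^s}|^2-\lambda/D\big)^+<6sn$.
\end{enumerate}
\end{lmm}
\prf
Draw $M'=\lfloor10^{-3}(N/2t)^t\rfloor$ independent uniform unit vectors $u_z$ from $\ket0^\perp$. The average of $\pr{u^j}$ is the normalized projector onto the symmetric subspace of $(\ket0^\perp)^{\otimes j}$ (see \cite{Har13}), so
\begin{equation}\label{eq:moment}
\E\pr{u^j}\preceq\binom{N+j-2}{j}^{-1}I\preceq(2j/N)^jI.
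\end{equation}

\emph{Property (a).} Let $\delta_z$ be the squared length of the projection of $u_z^t$ onto the span of $u_1^t,\dots,u_{z-1}^t$. By (\ref{eq:moment}), $\E\delta_z\leq10^{-3}$. By Markov's inequality, applied twice, with probability at least $0.8$ at least half of the indices have $\delta_z<0.01$. Keep $M=\lceil M'/2\rceil$ of them. Discarding the others only decreases the $\delta_z$. Apply Gram--Schmidt to the remaining $u_z^t$, let $F_z$ project onto the $z$th resulting vector, and add one outcome for the complement. Then $Fu_z^t(z)=1-\delta_z>0.99$.

\emph{Property (b).} We prove it for all $M'$ vectors $X_z=u_z^s$. Choose $j=O(n)$ with $M'2^{-j}\leq(50M')^{-256}$, and put $\lambda_0=2(2sj)^s$. Call $z$ \emph{heavy} for a vector $y$ if $|\braket{y|X_z}|^2>\lambda_0\|y\|^2/D$. For fixed $y$, (\ref{eq:moment}) with exponent $sj$ and Markov's inequality bound the probability of this by $2^{-j}$.

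A \emph{signed sum} of size $|T|$ is a vector $\sum_{z\in T}\epsilon_zX_z$ with $\epsilon_z\in\{\pm1,\pm i\}$. There are at most $(5M')^d$ signed sums of size at most $d$. For each of them, the probability that more than $d/256$ indices outside $T$ are heavy is at most $(M'2^{-j})^{d/256}\leq(50M')^{-d}$. So with probability at least $1-\sum_{d\geq1}10^{-d}=8/9$, this happens for no $d$ and no signed sum. Fix an outcome for which this and (a) both hold.

We claim that for $d\leq D/(64\lambda_0)$, all signed sums of size at most $d$ have norm at most $2\sqrt d$. The case $d=0$ is trivial, and we use induction. Let $y$ be such a sum, with maximal norm $a$. If its terms are split at random into $y=y_1+y_2$, the mean of $4\,\mathrm{Re}\braket{y_1|y_2}$ is $a^2-|T|$. So some split has $a^2\leq d+4|\braket{y_1|y_2}|$, and $\|y_1\|\leq a$ by maximality. The terms of $y_2$ that are not heavy for $y_1$ contribute at most $da\sqrt{\lambda_0/D}\leq a\sqrt d/8$ to the inner product. The heavy terms form a signed sum of size at most $d/256$, so by induction they contribute at most $a\sqrt d/8$. Hence $a^2\leq d+a\sqrt d$, which gives $a\leq2\sqrt d$.

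Put $\lambda=576\lambda_0$. Let $v$ be a unit vector and $\lambda/D\leq\theta\leq1$. Suppose that $d=\lfloor8/\theta\rfloor+1$ indices have $|\braket{v|X_z}|^2>\theta$. Choose signs with $\mathrm{Re}\braket{v|\epsilon_zX_z}>\sqrt{\theta/2}$. Since $d\leq9/\theta\leq D/(64\lambda_0)$, the claim gives $d\sqrt{\theta/2}<2\sqrt d$, that is $d<8/\theta$. This is a contradiction. So at most $8/\theta$ indices exceed $\theta$. Integrating over $\theta$ bounds the sum in (b) by $8\ln D<6sn$.

Both properties survive small perturbations of the $u_z$. So the $u_z$ can be taken elementary and found by search. Then $F$ is elementary as well.\qed\\

A typical index $z$ would not do, because an apparatus can be built to look for it among $D$ candidates. We choose an index that is complex, but has few plausible rivals once any such apparatus is known.

\begin{lmm}\label{lmm:index}
Let $0\leq k\leq sn$ be an integer and $\Gamma=n^{s+1}2^k$. There is an index $z$ with $\K(z/n)\gea(t-s)n+k$ such that, for every elementary POVM $E$ on $s$ copies with $\K(E/n)\leq n2^k$ and every $x$,
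$$Eu_z^s(x)\lem\Gamma\,\m(x/E).$$
\end{lmm}
\prf
Define
$$g_{E,z}(x)=\big(Eu_z^s(x)-\lambda\Tr E_x/D\big)^+,\qquad w_E(z)=\sum_xg_{E,z}(x)\in[0,1].$$
If $E_x=\sum_ic_i\pr{v_i}$ is a spectral decomposition, then $g_{E,z}(x)\leq\sum_ic_i(|\braket{v_i|u_z^s}|^2-\lambda/D)^+$. So Lemma \ref{lmm:frame}(b) gives
\begin{equation}\label{eq:avg}
\sum_zw_E(z)\leq6snD.
\end{equation}

Let $\ell=\lfloor\log M\rfloor-sn+k-1$, so that $1\leq2^\ell\leq M2^k/(2D)\leq M/2$. Given $n$ and $k$, run all programs in parallel with auxiliary input $n$, and act as follows.
\begin{itemize}
\item When a program of length at most $n2^k$ outputs a new POVM $E$ on $s$ copies, \emph{list} $E$ with weight $W_E=1$.
\item When a program of length less than $\ell$ outputs an index, \emph{reject} that index.
\item At the start, and whenever the current candidate is rejected, choose as candidate the first unrejected $z$ that minimizes $\sum_EW_Ew_E(z)$. Then multiply each $W_E$ by $1+w_E(z)$.
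\end{itemize}
Fewer than $2^\ell$ indices are ever rejected. So there are at most $2^\ell$ choices, and the last candidate $z$ has $\K(z/n)\geq\ell\gea(t-s)n+k$.

Each choice is made among at least $M/2$ indices. By (\ref{eq:avg}) it multiplies $\sum_EW_E$ by at most $1+12snD/M$. At most $2^{n2^k}$ POVMs are listed, so at all times
$$W_E\leq2^{n2^k}\exp(12snD2^\ell/M)\leq2^{n2^k}\exp(6sn2^k).$$
Let $Z_E$ consist of the candidate at the moment $E$ is listed and all later candidates. Since $1+w\geq2^w$ on $[0,1]$,
$$\sum_{z'\in Z_E}w_E(z')\leq1+\sup\log W_E\leq11sn2^k.$$

The set $Z_E$ contains $z$ and is enumerable from $E$ and $k$. Thus $x\mapsto\sum_{z'\in Z_E}g_{E,z'}(x)$ is lower computable from $E$ and $k$, with total mass at most $11sn2^k$. Hence $g_{E,z}(x)\lem n^22^k\m(x/E)$. Together with (\ref{eq:flat}), this gives $Eu_z^s(x)\lem(\lambda+n^22^k)\m(x/E)\lem\Gamma\m(x/E)$.\qed

\begin{thr}\label{thr:example}
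Let $F$ be the measurement of Lemma \ref{lmm:frame}. For each $1\leq b\leq2^{sn}$ there are an elementary state $\psi$ and a string $z$ with
$$\St_s^b(\psi)\leq\log b+O(\log n),\qquad F\psi^t(z)>0.99,\qquad\K(z/n)\gea(t-s)n+\log b.$$
In particular, $\ii_F(\psi)\gea(t-s)n+\log b$.
\end{thr}
\prf
Take $k=\lceil\log b\rceil$ and $\psi=u_z$, with $z$ from Lemma \ref{lmm:index}. For $\K(E/n)\leq b$ we have $\sum_xE\psi^s(x)^2/\m(x/E)\lem\Gamma$, so Lemma \ref{lmm:renyi} bounds $\St_s^b(\psi)$. Since $F$ is computable from $n$, $\m(z/F)\lem2^{-\K(z/n)}$. The term $x=z$ of Lemma \ref{lmm:renyi} gives the bound on $\ii_F(\psi)$.\qed\\

Diluting the state reduces the signal of $s$ copies to a constant.

\begin{cor}\label{cor:silent}
For the same $F$ and each $1\leq b\leq2^{sn}$, there is a state with $\St_s^b(\psi)=O(1)$ and
$$\ii_F(\psi)\geq(t-s)n-(t-1)\log b-O(\log n).$$
\end{cor}
\prf
With $k$ and $z$ as above, let $\alpha=\Gamma^{-1/2}$ and $\psi=\sqrt{1-\alpha}\ket0+\sqrt\alpha\,u_z$. Let $\K(E/n)\leq b$. For $T\subseteq\{1,\dots,s\}$, let $E^T$ be the POVM that replaces the copies outside $T$ with $\ket0$ and then applies $E$. Put $p_T=E^Tu_z^s$. Expanding $\psi^s$ and using Cauchy--Schwarz,
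$$E\psi^s(x)\leq2^s\sum_T\alpha^{|T|}p_T(x).$$
The probability $p_\emptyset$ is computable from $E$, so $p_\emptyset\lem\m(\cdot/E)$. Each $E^T$ is computable from $E$, so $\K(E^T/n)\leq b+O(1)\leq n2^k$, and Lemma \ref{lmm:index} gives $p_T\lem\Gamma\m(\cdot/E^T)\lem\Gamma\m(\cdot/E)$. By Lemma \ref{lmm:renyi}, $2^{\ii_E(\psi)}\lem1+\alpha^2\Gamma=2$.

By Lemma \ref{lmm:frame}(a), $F\psi^t(z)>0.99\,\alpha^t$. So $2^{\ii_F(\psi)}\gem\Gamma^{-t}2^{(t-s)n+k}$.\qed

\section{Upper Bounds}
To show that Theorem \ref{thr:example} is optimal, we convert a measurement of $t$ copies into a short list of measurements of $s$ copies. We use the matrix Chernoff bound \cite{Tro12}: if $0\preceq P^r\preceq I$ are independent random $D\times D$ matrices with $\sum_r\E P^r\preceq I$, then $\Pr[\|\sum_rP^r\|\geq\theta]\leq D(e/\theta)^\theta$ for $\theta\geq e$.

\begin{lmm}\label{lmm:reduce}
Let $t\geq2s$ and $J=N^{2t}$. From an elementary POVM $F$ on $t$ copies one can compute a list $\mathcal E$ of $2^{O(n)}$ elementary POVMs on $s$ copies such that, for all states $\phi_1,\dots,\phi_J$,
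$$\sum_x\max_jF\phi_j^t(x)\lem n^4N^{t-s}\max_{E\in\mathcal E}Q_E,\qquad\textrm{where }Q_E=\sum_r\max_jE\phi_j^s(r)^2.$$
\end{lmm}
\prf
Write $X_j=\phi_j^s$ and $\langle A\rangle_j=\bra{X_j}A\ket{X_j}$. The distributions defined below depend only on $F$.

\emph{Reduction to one factor.} Trace the last $t-2s$ copies out of $F_x$ and divide by $N^{t-2s}$. This gives a POVM $G$ on $2s$ copies, and $F\phi^t(x)\leq N^{t-2s}G\phi^{2s}(x)$ because $\pr\phi\preceq I$. Split the $G_x$ into rank one terms $D^2\pi(v)\pr v$ with unit vectors $v$. Then $\pi$ is a probability, $\E_\pi\pr v=I/D^2$, and
$$\sum_x\max_jF\phi_j^t(x)\leq N^t\,\E_\pi\max_j|\braket{v|X_j\otimes X_j}|^2.$$
Take a Schmidt decomposition $v=\sum_i\sigma_i\,a_i\otimes a'_i$. Let $A$ be $\sum_i\sigma_i\pr{a_i}$ or $\sum_i\sigma_i\pr{a'_i}$, each with probability $1/2$. Then $0\preceq A\preceq I$. Since $A^2$ is a reduced density matrix of $v$, $\E A^2=I/D$. By Cauchy--Schwarz, $|\braket{v|X_j\otimes X_j}|^2$ is at most the average of the two values of $\langle A\rangle_j^2$. Hence
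\begin{equation}\label{eq:A}
\sum_x\max_jF\phi_j^t(x)\leq N^t\,\E\max_j\langle A\rangle_j^2.
\end{equation}

\emph{Random POVMs.} Let $h=\lfloor sn/2\rfloor$. For $1\leq l\leq h$, let $P_l$ be the spectral projector of $A$ for the interval $(2^{-l},2^{1-l}]$. Then $\E P_l\preceq4^lI/D$ and $A\preceq2^{-h}I+\sum_l2^{1-l}P_l$, so
\begin{equation}\label{eq:bands}
\langle A\rangle_j^2\leq(h+1)\Big(\frac2D+\sum_l4^{1-l}\langle P_l\rangle_j^2\Big).
\end{equation}
Fix $l$ and let $\theta=6sn$. Draw $R=D/4^l$ independent copies $P^1,\dots,P^R$ of $P_l$. If $\|\sum_rP^r\|\leq\theta+1$, let $E^{(l)}$ consist of the matrices $P^r/(\theta+1)$ and one remainder. Otherwise let $E^{(l)}=\{I\}$. For each $r$, the event $\|\sum_{r'\neq r}P^{r'}\|\leq\theta$ is independent of $P^r$, and has probability at least $1/2$ by the Chernoff bound. Therefore
$$\E Q_{E^{(l)}}\geq\frac{D}{2(\theta+1)^24^l}\,\E\max_j\langle P_l\rangle_j^2.$$
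Combining this with (\ref{eq:A}) and (\ref{eq:bands}),
$$\sum_x\max_jF\phi_j^t(x)\lem n^4N^{t-s}\big(1+\max_l\E Q_{E^{(l)}}\big).$$

\emph{Sampling.} For every $E$ we have $0\leq Q_E\leq\sum_r\Tr E_r=D$. Moving each $\phi_j$ by at most $\eta=1/(4sD)$ changes $Q_E$ by at most $4s\eta\sum_r\Tr E_r=1$. The $J$-tuples of states have an $\eta$-net of size at most $(3/\eta)^{2NJ}$, and the logarithm of this number is $2^{O(n)}$. By Hoeffding's inequality and a union bound, for each $l$ there are $2^{O(n)}$ samples of $E^{(l)}$ whose average $Q_E$ is within $1$ of $\E Q_{E^{(l)}}$ at every point of the net. It is then within $3$ for all tuples.

Replace each sample by an elementary POVM so close that $Q_E$ changes by at most $1$. Let $\mathcal E$ consist of these POVMs, for all $l$, and of $\{I\}$, which has $Q_E=1$. Then $\E Q_{E^{(l)}}\leq5\max_{E\in\mathcal E}Q_E$. So a list with the stated size and property exists, and one can be found by search.\qed

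\begin{thr}\label{thr:upper}
Let $t\geq2s$. There is a constant $c$ such that for every state $\psi$, every elementary POVM $F$ on $t$ copies and every $b\geq\K(F/n)+cn$,
$$\ii_F(\psi)\leq(t-s)n+\St_s^b(\psi)+O(\log n).$$
\end{thr}
\prf
Take $\mathcal E$ from Lemma \ref{lmm:reduce}. Its members have complexity at most $\K(F/n)+O(n)\leq b$. Take $k=O(n)$ and $\mathcal N\ni\psi$ from Lemma \ref{lmm:quiet}.

Enumerate the elementary $\phi\in\mathcal N$ and maintain a function $\nu$, initially $0$. Whenever
$$\sum_x(F\phi^t(x)-\nu(x))^+>N^{-t},$$
select $\phi$ and replace $\nu$ by $\max(\nu,F\phi^t)$. Each selection increases $\sum_x\nu(x)$ by more than $N^{-t}$, while $\sum_x\nu(x)\leq\sum_x\Tr F_x=N^t$. So at most $J$ states are selected. By Lemmas \ref{lmm:reduce} and \ref{lmm:quiet}, the final $\nu$ has mass $\lem n^4N^{t-s}2^k$. It is lower computable from $F$ and $k$, so $\nu\lem n^5N^{t-s}2^k\m(\cdot/F)$.

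For the final $\nu$, the displayed sum is at most $N^{-t}$ for every elementary $\phi\in\mathcal N$. Since $\mathcal N$ is open, the same holds for $\psi$ by continuity. Put $p=F\psi^t$. Using $p\leq\nu+(p-\nu)^+$, and (\ref{eq:flat}) for $t$ copies,
$$\sum_x\frac{p(x)^2}{\m(x/F)}\leq\sum_xp(x)\frac{\nu(x)}{\m(x/F)}+\sum_x(p(x)-\nu(x))^+\frac{p(x)}{\m(x/F)}\lem n^5N^{t-s}2^k+1.$$
Lemma \ref{lmm:renyi} completes the proof.\qed\\

The next theorem shows that some limit on the budget is needed in Theorem \ref{thr:example}. With a budget of order $n4^n$, joint measurements obey the same kind of bound as separate ones.

\begin{thr}\label{thr:large}
There is a constant $c$ such that for $b\geq cn4^n$, every state $\psi$ and every elementary POVM $F$ on $t$ copies,
$$\ii_F(\psi)\leq t\,\St_1^b(\psi)+O(\log n).$$
\end{thr}
\prf
By a net argument, there is a list $\mathcal E$ of $2^{O(n4^n)}$ elementary single copy POVMs such that, for each orthonormal basis $(e_r)$, some $E\in\mathcal E$ has $\|E_r-\pr{e_r}\|\leq1/N$ for all $r$. It can be found by search from $n$, so its members have complexity at most $b$. Take $k$ and $\mathcal N\ni\psi$ from Lemma \ref{lmm:quiet}, with $s=1$.

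For each $1\leq l<n$, maintain a subspace $W_l$, initially $0$. Whenever an enumerated $\phi\in\mathcal N$ has squared distance greater than $2^{-l}$ from $W_l$, add it to $W_l$. Suppose $\phi_1,\dots,\phi_d$ are added. Their Gram--Schmidt vectors satisfy $|\braket{e_r|\phi_r}|^2>2^{-l}$. So some $E\in\mathcal E$ has $E\phi_r(r)\geq2^{-l-1}$ for all $r\leq d$, and Lemma \ref{lmm:quiet} gives $d\leq2^k4^{l+1}$. Set $W_0=0$ and $W_n=\mathbb C^N$. By continuity, $\psi$ has squared distance at most $2^{-l}$ from each final $W_l$.

Let $\psi_l$ be the projection of $\psi$ onto $W_l$ minus its projection onto $W_{l-1}$. Then $\psi=\sum_{l=1}^n\psi_l$ and $\|\psi_l\|^2\leq6\cdot2^{-l}$. Also $\psi_l$ lies in $V_l=W_l+W_{l-1}$, which has dimension $\lem2^k4^l$.

For $L=(l_1,\dots,l_t)$, put $|L|=\sum_il_i$ and $\Psi_L=\bigotimes_i\psi_{l_i}$, and let $\Pi_L$ project onto $\bigotimes_iV_{l_i}$. The subspaces only grow, so $x\mapsto\Tr F_x\Pi_L$ is lower computable from $F$, $k$ and $L$. Hence
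$$\Tr F_x\Pi_L\lem n^{t+1}2^{tk}4^{|L|}\m(x/F).$$
The function $p_L(x)=\bra{\Psi_L}F_x\ket{\Psi_L}$ is at most $\|\Psi_L\|^2\,\Tr F_x\Pi_L$, and its mass is $\|\Psi_L\|^2\lem2^{-|L|}$. So $\sum_xp_L(x)^2/\m(x/F)\lem n^{t+1}2^{tk}$. Finally $\psi^t=\sum_L\Psi_L$, so $F\psi^t\leq n^t\sum_Lp_L$. Lemma \ref{lmm:renyi} gives $2^{\ii_F(\psi)}\lem n^{5t+1}2^{tk}$.\qed

\appendix
\section{Randomly Prepared States}
A linear gain also occurs for states that can be sampled without the halting problem. We use two known facts.

First, $\mathbb C^N$ has $N+1$ mutually unbiased bases whose rank one projectors are elementary and computable from $n$ \cite{WF89}. Their $M=N(N+1)$ vectors $u_z$ satisfy $\sum_z\pr{u_z^2}=2\Pi$, where $\Pi$ projects onto the symmetric subspace \cite{KR05}. Let $F$ consist of the matrices $F_z=\frac12\pr{u_z^2}$ and $I-\Pi$.

Second, we use Talagrand's inequality, in the form of \cite{Mas00}. Let $Y_j$ be independent centered random vectors in a finite dimensional space with a seminorm $|\cdot|$, and suppose $|Y_j|\leq B$. Let $\sigma^2$ be the supremum of $\sum_j\E f(Y_j)^2$ over real linear functionals $f$ bounded by the seminorm. Then, for an absolute constant $C$ and all $x>0$,
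$$\Pr\Big[\,\Big|\sum_jY_j\Big|>C\Big(\E\Big|\sum_jY_j\Big|+\sigma\sqrt x+Bx\Big)\Big]\leq e^{-x}.$$

\begin{thr}\label{thr:random}
Let $1\leq b\leq N^{1/12}$ and $L=\lceil b^2\sqrt N\rceil$. Draw independent uniform indices $z_j\leq M$ and signs $\epsilon_j\in\{\pm1,\pm i\}$. Let $y=L^{-1/2}\sum_{j=1}^L\epsilon_ju_{z_j}$ and $\psi=y/\|y\|$. With probability at least $0.8$, we have $y\neq0$,
$$\St_1^b(\psi)=O(1)\qquad\textrm{and}\qquad\ii_F(\psi)\gea n/2-6\log b.$$
\end{thr}
\prf
Averaging over the signs and the indices gives $\E\pr y=I/N$ and
$$\E\pr{y\otimes y}=\frac1L\cdot\frac{2\Pi}{N(N+1)}+\frac{L-1}{L}\cdot\frac{2\Pi}{N^2}\preceq\frac{2I}{N^2}.$$
Taking traces, $\|y\|^2$ has mean $1$ and variance at most $1/N$. So it lies in $[1/2,2]$ with probability $1-o(1)$.

For a single copy POVM $E$, define the seminorm
$$|y|_E=\Big(N\sum_{x:E_x\neq0}\frac{\bra yE_x\ket y^2}{\Tr E_x}\Big)^{1/4}.$$
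By Lemma \ref{lmm:renyi} and (\ref{eq:flat}), $2^{\ii_E(\psi)}\lem|\psi|_E^4$. The moment bound gives $\E|y|_E^4\leq2$. Also $|\cdot|_E\leq N^{1/4}\|\cdot\|$. So Talagrand's inequality applies to the terms of $y$ with $B=N^{1/4}/\sqrt L\leq1/b$ and $\sigma^2\leq N^{-1/2}$. Taking $x=b+3$ gives $|y|_E=O(1)$, except with probability $e^{-b-3}$. At most $2^b$ POVMs have $\K(E/n)\leq b$. So $\St_1^b(\psi)=O(1)$, except with probability $0.05+o(1)$.

For each $j$ we have $\braket{u_{z_j}|y}=L^{-1/2}(\epsilon_j+\xi_j)$, where $\E|\xi_j|^2\leq L/N=o(1)$. Call $j$ good if $|\xi_j|\leq1/2$ and $z_j$ differs from the other indices. With probability $1-o(1)$, at least $L/2$ values of $j$ are good and each of them has $F\psi^2(z_j)\gem L^{-2}$. By Markov's inequality, $\sum_j\m(z_j/F)\leq20L/M$ with probability at least $0.95$. Cauchy--Schwarz then gives $\sum_{j\textrm{ good}}1/\m(z_j/F)\gem LM$. By Lemma \ref{lmm:renyi}, $2^{\ii_F(\psi)}\gem M/L^3\gem\sqrt N/b^6$.\qed

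\end{document}
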